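# A Short Proof of the Convergence of Subdifferentials of Convexly Composite Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n\circ F_n$ and $f\circ F$ be uniformly qualified convexly composite functions on an open subset of a Banach space. Suppose that $f_n$ slice converges to $f$, that $F_n$ converges pointwise to $F$, and that $\nabla F_n$ converges continuously to $\nabla F$. Combari, Poliquin and Thibault proved that $f_n\circ F_n$ then epi-converges to $f\circ F$, and that the graphs of the subdifferentials converge over the domain of $f\circ F$. We give a short proof of this theorem in its full generality, based on one geometric series and one application of Ekeland's principle. It does not assume the Attouch-Beer theorem, an epi-convergence theorem for compositions, or the subdifferential chain rule.

*Keywords:* convexly composite functions, slice convergence, epi-convergence, graph convergence of subdifferentials, Robinson qualification condition.

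## Introduction

For proper lower semicontinuous convex functions on a reflexive space, Attouch [1] showed that Mosco convergence amounts to graph convergence of the subdifferentials together with a normalization. Attouch and Beer [2] removed reflexivity by using slice convergence. Nonconvex versions were obtained for primal-lower-nice functions by Poliquin [13] in finite dimensions and, in part, by Levy, Poliquin and Thibault [12] in Hilbert spaces. In arbitrary Banach spaces, Combari, Poliquin and Thibault [5, Theorem 2.3] treated compositions $f_n\circ F_n$ of slice convergent convex functions with convergent $C^1$ mappings, under a uniform qualification condition. Their theorem, restated as Theorem 2.3 below, is the subject of this note.

The proof in [5], which is the only proof of the full statement that we know, draws on four other results:

- the Attouch-Beer theorem;
- the epi-convergence theorem for compositions of Combari and Thibault [6];
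- the chain rule, and the equality of the Fréchet and Clarke subdifferentials, from [4];
- a cancellation lemma of Robinson [14].

We assume none of these. Two observations make that possible.

The first is that an approximate solution of $G(u)=v$ can be corrected at a small cost in the value of the outer convex function (Lemma 1.2). This single estimate produces the recovery sequences and the Clarke tangent vectors. Applied to the linearizations of the $F_n$, it also lets us pass to the limit in a subgradient inequality. A multiplier is then needed only for the limit function, so no sequence of multipliers has to be constructed, bounded or extracted.

The second is that, to approximate a subgradient $\nabla F(x)^*y^*$, one should apply Ekeland's principle to $(f_n-y^*)\circ F_n$. The definition of slice convergence bounds this function from below. There is no linearization error to estimate and no need to approximate $y^*$ by subgradients of $f_n$.

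The individual techniques are classical. Lemma 1.2 is an estimate of the kind found in Robinson's stability theorem [15], proved by the iteration of Lyusternik and Graves [10]. Deriving tangent vectors from such an estimate is standard, and so is the value function argument in Proposition 2.2 (see Rockafellar [16]). Ekeland's principle is applied along a recovery sequence, with linear tilts, in [5, Proposition 2.1] and in the work of Geoffroy and Lassonde [8], [9]. The latter also tests slice convergence on graphs of affine functions over balls, as we do in Lemma 1.1; see Lassonde [11] for an account. Our contribution is to combine these devices into a short, complete proof.

Section 1 contains the definitions and three lemmas. The theorem is proved in Section 2.

## 1 Preliminaries

Let $X$ and $Y$ be real Banach spaces with closed unit balls $B_X$ and $B_Y$, and let $\Omega\subset X$ be open. A function $f\circ F$ is *convexly composite* over $\Omega$ if $f\colon Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $F\colon X\to Y$ is $C^1$ on $\Omega$. Given such functions $g_n=f_n\circ F_n$ and $g=f\circ F$, we call the family *uniformly qualified* over $\Omega$, following [5], if each $x\in\Omega\cap\operatorname{dom}g$ admits $r,s>0$ such that

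$$
sB_Y\subset\big(\{\varphi\le r+g(x)\}-F(x)\big)-\nabla F(x)(rB_X) \tag{1.1}
$$

holds for $\varphi=f$ and for $\varphi=f_n$ with $n$ large.

The symbol $\partial$ denotes the Clarke subdifferential [3], which for convex functions is the usual one. A vector $d$ is *Clarke tangent* to a set $C$ at $c\in C$ if, whenever $c_k\to c$ in $C$ and $\tau_k\downarrow0$, there are points $c_k+\tau_kd+o(\tau_k)$ in $C$. When $g(u)$ is finite, $u^*\in\partial g(u)$ means that $\langle u^*,h\rangle\le\beta$ for every Clarke tangent $(h,\beta)$ to $\operatorname{epi}g$ at $(u,g(u))$. Otherwise $\partial g(u)$ is empty.

We use three notions of convergence.

- $f_n$ *slice converges* to $f$ if $D(S,\operatorname{epi}f_n)\to D(S,\operatorname{epi}f)$ for every nonempty closed bounded convex $S\subset Y\times\mathbb R$. Here $D(S,C)=\inf\{\|a-c\|:a\in S,\ c\in C\}$.
- $g_n$ *strongly epi-converges* to $g$ over $\Omega$ if, for each $x\in\Omega$, one has $\liminf g_n(x_n)\ge g(x)$ for all sequences $x_n\to x$, and $g_n(x_n)\to g(x)$ for at least one.
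- $\operatorname{gph}\partial g_n$ *Painlevé-Kuratowski converges* to $\operatorname{gph}\partial g$ over $M\subset X$, for a given topology on $X\times X^*$, if two conditions hold for pairs $(x,x^*)$ with $x\in M$. If the pair lies in $\operatorname{gph}\partial g$, it is a limit of points $(x_n,x_n^*)\in\operatorname{gph}\partial g_n$, defined for large $n$. If it is a limit of such points along a subsequence, it lies in $\operatorname{gph}\partial g$.

Besides the mean value inequality and the uniform boundedness principle, we need only the following textbook facts.

**(E)** *Ekeland's principle* [7]. Let $\psi$ be lower semicontinuous and bounded below on a closed set $M\subset X$. If $x_0\in M$, $\varepsilon>0$ and $\psi(x_0)\le\inf_M\psi+\varepsilon^2<+\infty$, then some $u\in M$ with $\|u-x_0\|\le\varepsilon$ minimizes $\psi+\varepsilon\|\cdot-u\|$ over $M$.

**(F)** *Fermat's rule with a Lipschitz summand* [3, Sections 2.4 and 2.9]. If $\theta$ is $C^1$ near $u$, $\varepsilon\ge0$, and $g-\theta+\varepsilon\|\cdot-u\|$ has a finite local minimum at $u$, then $\nabla\theta(u)\in\partial g(u)+\varepsilon B_{X^*}$.

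**(H)** *Hahn-Banach.* A convex function $Y\to[-\infty,+\infty]$ that is finite at $0$ and bounded above near $0$ has a subgradient at $0$.

**Lemma 1.1** *Let $f_n$ and $f$ be proper, lower semicontinuous and convex, and let $f_n$ slice converge to $f$.*

(a) *The sequence $f_n$ strongly epi-converges to $f$ over $Y$.*

(b) *If $y^*\in Y^*$ and $f\ge y^*$, then $\liminf_n\inf_{RB_Y}(f_n-y^*)\ge0$ for every $R>0$.*

**Proof** (a) Take $S=\{(v,\alpha)\}$. If $\alpha<f(v)$, the distances $D(S,\operatorname{epi}f_n)$ have a positive limit, so $v_n\to v$ implies $f_n(v_n)>\alpha$ for large $n$. If $\alpha=f(v)$ is finite, they tend to $0$, which gives $v_n\to v$ with $\limsup f_n(v_n)\le f(v)$.

(b) For $\delta>0$ take $S=\{(v,\langle y^*,v\rangle-\delta):v\in RB_Y\}$. The continuous linear form $(v,\alpha)\mapsto\alpha-\langle y^*,v\rangle$ equals $-\delta$ on $S$ and is nonnegative on $\operatorname{epi}f$. Hence $D(S,\operatorname{epi}f)>0$. For large $n$ the set $S$ therefore misses $\operatorname{epi}f_n$, that is, $f_n-y^*>-\delta$ on $RB_Y$. ∎

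For the next two lemmas, fix a continuous linear operator $A\colon X\to Y$, numbers $r,s>0$, and a proper lower semicontinuous convex function $\varphi$ on $Y$ such that

$$
sB_Y\subset\{\varphi\le r\}-A(rB_X). \tag{1.2}
$$

We say that $G\colon X\to Y$ is *close to $A$* on a set if $G-A$ is Lipschitz there with constant $s/(2r)$.

**Lemma 1.2** *Let $u\in X$ and $v\in\operatorname{dom}\varphi$ satisfy $\|v\|\le s/4$ and $t:=4\|G(u)-v\|/s\le1$. If $G$ is close to $A$ on $u+trB_X$, then some $u'\in u+trB_X$ satisfies*

$$
\varphi(G(u'))\le(1-t)\varphi(v)+tr.
$$

**Proof** We may assume $t>0$. For $z\in rB_X$ put

$$
E(z)=v+t^{-1}\big(G(u+tz)-v\big)-Az.
$$

Then $\|E(0)\|\le s/2$, and $E$ is Lipschitz with constant $s/(2r)$. Using (1.2), choose inductively $h_k\in rB_X$ and $w_k\in\{\varphi\le r\}$ such that, with $z_0=0$ and $z_k=\sum_{j=1}^k2^{-j}h_j\in rB_X$,

$$
w_1-Ah_1=2E(z_0),\qquad w_{k+1}-Ah_{k+1}=2^{k+1}\big(E(z_k)-E(z_{k-1})\big).
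$$

The right sides do lie in $sB_Y$, because $\|z_k-z_{k-1}\|\le2^{-k}r$. The $z_k$ converge to some $z\in rB_X$, and summation gives

$$
\sum_{j=1}^k2^{-j}w_j=Az_k+E(z_{k-1})\longrightarrow w:=Az+E(z).
$$

After division by $1-2^{-k}$, the left side belongs to the closed convex set $\{\varphi\le r\}$. Thus $\varphi(w)\le r$. By the definition of $E$ we have $G(u+tz)=(1-t)v+tw$, so $u'=u+tz$ works by convexity. ∎

**Lemma 1.3** *Suppose that $G$ is $C^1$ and close to $A$ on a neighborhood of $u$, and that $\|G(u)\|<s/4$. Then every $u^*\in\partial(\varphi\circ G)(u)$ satisfies*

$$
\langle u^*,h\rangle+\varphi(G(u))\le\varphi\big(G(u)+\nabla G(u)h\big)\qquad\text{for all }h\in X.
$$

**Proof** Put $\alpha=\varphi(G(u))$ and $w=G(u)+\nabla G(u)h$. We may assume that $\beta=\varphi(w)-\alpha$ is finite. It suffices to show that $(h,\beta)$ is Clarke tangent to $\operatorname{epi}(\varphi\circ G)$ at $(u,\alpha)$.

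Let $(u_k,\alpha_k)\to(u,\alpha)$ in this epigraph, let $\tau_k\downarrow0$, and set $v_k=(1-\tau_k)G(u_k)+\tau_kw$. Then $v_k\to G(u)$. Since $\varphi$ is convex and $G$ is $C^1$,

$$
\varphi(v_k)\le\alpha_k+\tau_k\beta+o(\tau_k),\qquad G(u_k+\tau_kh)-v_k=o(\tau_k).
$$

For large $k$, Lemma 1.2 applies to $u_k+\tau_kh$ and $v_k$, with $t=o(\tau_k)$. It gives $u_k'=u_k+\tau_kh+o(\tau_k)$ with $\varphi(G(u_k'))\le\alpha_k+\tau_k\beta+o(\tau_k)$, as required. ∎

## 2 Main Result

Throughout this section, $g_n=f_n\circ F_n$ and $g=f\circ F$ are convexly composite and uniformly qualified over $\Omega$. We assume that $f_n$ slice converges to $f$ and that

$$
F_n(x)\to F(x),\qquad\lim_{\substack{n\to\infty\\ u\to x}}\nabla F_n(u)=\nabla F(x)\qquad\text{for every }x\in\Omega. \tag{2.1}
$$

By the mean value inequality, each $x\in\Omega$ has a neighborhood on which the $F_n$ with $n$ large have a common Lipschitz constant. Together with Lemma 1.1(a), this gives

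$$
F_n(x_n)\to F(x)\quad\text{and}\quad\liminf g_n(x_n)\ge g(x)\qquad\text{whenever }x_n\to x\in\Omega. \tag{2.2}
$$

The theorem will follow from two propositions about a fixed point $x\in\Omega\cap\operatorname{dom}g$. After translations in $X$, $Y$ and $\mathbb R$, we may assume that

$$
x=0,\qquad F(0)=0,\qquad f(0)=0.
$$

Put $A=\nabla F(0)$, so that (1.1) becomes (1.2). Discarding finitely many indices, we may also assume that $f$ and all $f_n$ satisfy (1.2), and that $F$ and all $F_n$ are close to $A$ on a ball $\rho B_X\subset\Omega$ with $\rho>0$.

Both propositions use the following consequence of Lemma 1.2.

**(R)** *Let $\|Ah\|<s/4$ and $f(Ah)<+\infty$. If mappings $G_n$ are close to $A$ on a common neighborhood of $h$ for large $n$, and $G_n(h)\to Ah$, then there are $h_n\to h$ with $\limsup f_n(G_n(h_n))\le f(Ah)$.*

Indeed, Lemma 1.1(a) provides $v_n\to Ah$ with $f_n(v_n)\to f(Ah)$. For large $n$, apply Lemma 1.2 to $f_n$, $G_n$, $h$ and $v_n$. The corresponding numbers $t$ tend to $0$, which proves (R).

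**Proposition 2.1** (a) *There are $x_n\to0$ with $g_n(x_n)\to0$.*

(b) *For each $y^*\in\partial f(0)$ there are $(u_n,u_n^*)\in\operatorname{gph}\partial g_n$, defined for large $n$, that converge in norm to $(0,A^*y^*)$.*

**Proof** Part (a) follows from (R), with $G_n=F_n$ and $h=0$, and from (2.2).

For (b), consider the lower semicontinuous functions $\psi_n=(f_n-y^*)\circ F_n$ on $\rho B_X$. We have $f\ge y^*$, and the sets $F_n(\rho B_X)$ lie in one ball. Lemma 1.1(b) therefore gives $\liminf_n\inf_{\rho B_X}\psi_n\ge0$. On the other hand, $\psi_n(x_n)\to0$ for the sequence in (a). Hence there are positive $\varepsilon_n\to0$ with

$$
\psi_n(x_n)\le\inf_{\rho B_X}\psi_n+\varepsilon_n^2\qquad\text{for large }n.
$$

By (E), some $u_n$ with $\|u_n-x_n\|\le\varepsilon_n$ minimizes $g_n-y^*\circ F_n+\varepsilon_n\|\cdot-u_n\|$ over $\rho B_X$. Since $u_n\to0$, these points are eventually interior to the ball. Then (F) yields $u_n^*\in\partial g_n(u_n)$ with

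$$
\|u_n^*-\nabla F_n(u_n)^*y^*\|\le\varepsilon_n.
$$

By (2.1), $u_n^*\to A^*y^*$ in norm. ∎

**Proposition 2.2** *Suppose that, along a subsequence, $x_n^*\in\partial g_n(x_n)$, $x_n\to0$, and $x_n^*\to x^*$ in the weak-star topology. Then $x^*\in A^*\partial f(0)$.*

**Proof** Our assumptions pass to subsequences, so we may work with the whole sequence. Fix $h$ with $\|Ah\|<s/4$ and $f(Ah)<+\infty$. By (2.1) and (2.2), statement (R) applies to the affine mappings

$$
G_n(z)=F_n(x_n)+\nabla F_n(x_n)z.
$$

Let $h_n\to h$ be the sequence it provides. For large $n$, Lemma 1.3 applies to $f_n\circ F_n$ at $x_n$ and gives

$$
\langle x_n^*,h_n\rangle+g_n(x_n)\le f_n(G_n(h_n)).
$$

Being weak-star convergent, the sequence $x_n^*$ is bounded. Passing to the limit, we obtain

$$
\langle x^*,h\rangle+\limsup g_n(x_n)\le f(Ah). \tag{2.3}
$$

In view of (2.2), $\langle x^*,h\rangle\le f(Ah)$ for all $h$ near $0$. Since $f$ is convex and $f(0)=0$, the same holds for all $h\in X$.

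Consequently the convex function

$$
p(w)=\inf_{h\in X}\big\{f(Ah+w)-\langle x^*,h\rangle\big\},\qquad w\in Y,
$$

satisfies $p(0)=0$. By (1.2) for $f$, we have $p\le r+r\|x^*\|$ on $sB_Y$. So (H) provides $y^*\in Y^*$ such that

$$
\langle y^*,w\rangle\le f(Ah+w)-\langle x^*,h\rangle\qquad\text{for all }h\in X,\ w\in Y.
$$

Taking $h=0$ shows that $y^*\in\partial f(0)$. Taking $w=-Ah$ shows that $x^*=A^*y^*$. ∎

**Theorem 2.3** (Combari, Poliquin and Thibault [5]) *Let $X$ and $Y$ be Banach spaces, and let $f_n\circ F_n$ and $f\circ F$ be convexly composite and uniformly qualified over an open set $\Omega\subset X$. Suppose that $f_n$ slice converges to $f$ and that (2.1) holds. Then $f_n\circ F_n$ strongly epi-converges to $f\circ F$ over $\Omega$. Moreover, $\operatorname{gph}\partial(f_n\circ F_n)$ Painlevé-Kuratowski converges to $\operatorname{gph}\partial(f\circ F)$ over $\Omega\cap\operatorname{dom}(f\circ F)$, both in the norm $\times$ norm topology and in the norm $\times$ weak-star topology of $X\times X^*$.*

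**Proof** Epi-convergence follows from (2.2) and Proposition 2.1(a) at points of $\Omega\cap\operatorname{dom}g$, and from (2.2) alone at the other points of $\Omega$.

Now fix a point of $\Omega\cap\operatorname{dom}g$ and normalize as above. The constant sequence $(f_n,F_n)=(f,F)$ also satisfies the assumptions of this section. Applied to it, Proposition 2.2 gives $\partial g(0)\subset A^*\partial f(0)$. Conversely, if $y^*\in\partial f(0)$, then $0$ minimizes $g-y^*\circ F$, and $A^*y^*\in\partial g(0)$ by (F). Thus

$$
\partial g(0)=A^*\partial f(0). \tag{2.4}
$$

Proposition 2.1(b) now gives the first condition in the definition of graph convergence, with limits in norm. Proposition 2.2 gives the second, with weak-star limits. Since norm convergence implies weak-star convergence, both conditions hold in both topologies. ∎

**Remarks** (1) Formula (2.4) is the chain rule of [4] for the Clarke subdifferential under (1.1), obtained here as a by-product. The convexity of $\Omega$, a standing assumption in [5, Section 2], was not used.

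(2) Taking $h=0$ in (2.3) and using (2.2) shows that function values converge as well. Under the assumptions of Theorem 2.3, if $x_n^*\in\partial g_n(x_n)$, $x_n\to x\in\Omega\cap\operatorname{dom}g$, and $x_n^*$ is weak-star convergent, then $g_n(x_n)\to g(x)$.
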